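# The Optimal Cost of Tensor Products of Forward Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azuma, Shimbo, and Matsumoto build complicated forward algorithms as tensor products of simple ones. In this paper, we determine how far the cost of this construction can be lowered using only additions and multiplications. Take $m$ copies of a semialgebra whose basis multiplies like a finite commutative monoid, on a computation graph of size $N$. Over the max-plus semiring, the infimum of the numbers $c$ for which $c^m\,\mathrm{poly}(N)$ operations suffice is $\sum_H|H|^2$, where $H$ ranges over the classes of basis elements that divide one another. For the expectation, higher-moment, and group semialgebras, the same formula holds for programs that are correct over every commutative semiring. Thus the factor $3^m$ of the $m$-th order expectation semiring falls to $(2+\varepsilon)^m$, whereas the base $p^2$ for counters modulo $p$ cannot be lowered. For cross moments, we find the cost up to a polynomial factor. It is $2^mN^{\log_3(\rho\ln\rho)+O(1)}$, where $\rho=m/\ln N\ge3$ and $\ln^3m\le\ln N$. In particular, the cost $2^m\,\mathrm{poly}(N,m)$, which is available with subtraction, is impossible without it.

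**Keywords:** forward algorithm, expectation semiring, tensor product, monotone circuit, lower bound

## 1. Introduction

In this paper, we prove matching upper and lower bounds on the cost of composing forward algorithms. The composition is Framework 1 of Azuma et al. (2017). Given $m$ forward algorithms on one computation graph, it runs a single forward pass over the tensor product of their semialgebras. It generalizes the second-order expectation semiring (Li and Eisner, 2009) and message passing for cross moments (Ilić et al., 2012).

The expensive step is multiplication. If a semialgebra has dimension $d$ and $\zeta$ nonzero structure constants, an element of its $m$-th tensor power has $d^m$ coordinates, but the pass takes order $\zeta^mN$ operations. For the expectation semiring, $d=2$ and $\zeta=3$. Over a ring, fast subset convolution (Björklund et al., 2007) lowers this cost to $O(m^22^mN)$. It needs subtraction, which a semiring does not provide. A lower bound for a single multiplication does not settle the semiring case, because a program may reorganize the whole graph.

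Such reorganizations are known for particular optimization problems. For Steiner trees with $m$ terminals in $V$-vertex graphs, Fuchs et al. (2007) reach base $2+\varepsilon$ by cutting the optimal tree into small pieces. Their exponent of $V$ is a power of $1/\varepsilon$. Vygen (2011) obtains $2^mV^{\log_2m+O(1)}$, and Kumabe et al. (2019) avoid convolutions in tree knapsack problems. Lower bounds for semiring computation go back at least to Jerrum and Snir (1982), and Kluk and Nederlof (2025) give recent ones for parameterized problems. To our knowledge, the optimal cost of composition on general computation graphs has not been determined.

We make three contributions. First, we show that the optimal base of the exponential is an invariant $\gamma$ of the semialgebra (Theorem 1). It can differ from both $d$ and $\zeta$, as it does for the tensor product of the first and third rows below.

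| Semialgebra | $d$ | Base $\zeta$ of Framework 1 | Optimal base $\gamma$ | Upper bound valid over |
|---|---|---|---|---|
| expectation semiring $\mathrm{BC}^1$ | $2$ | $3$ | $2$ | all commutative semirings |
| $n$-th moments $\mathrm{BC}^n$ | $n+1$ | $\binom{n+2}2$ | $n+1$ | all commutative semirings |
| counter modulo $p$ | $p$ | $p^2$ | $p^2$ | all commutative semirings |
| counter saturating at $n$ | $n+1$ | $(n+1)^2$ | $n+1$ | idempotent ones |

Second, for cross moments we determine the exponent of $N$ up to an additive constant (Theorem 2). The price of base $n+1+\varepsilon$ is the exponent $\log_3(\varepsilon^{-1}\ln\varepsilon^{-1})+O(1)$. Third, on graphs that are exponentially large in $m$, Framework 1 computes cross moments optimally up to an absolute constant (Theorem 3).

Several ingredients are borrowed. Lemma 2 is the decomposition of Valiant et al. (1983), and we compute its coefficients as Baur and Strassen (1983) do. Lemma 3 sharpens the usual conversion of circuits to branching programs, whose exponent is $\log_2$ of the degree (Malod and Portier, 2008; Koiran, 2012). Lemma 5 extends the cutting idea of Fuchs et al. Our lower bounds count monomials per product node, following Jerrum and Snir. Tree-shaped polynomials were used against monotone branching programs by Hrubeš and Yehudayoff (2016), through isoperimetry, and by Komarath et al. (2020), through pathwidth. Here the tree polynomial is itself easy, and we show that attaching features makes it hard for unrestricted monotone circuits.

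Section 2 fixes the model and gives the upper bounds. Section 3 gives the lower bounds and the main theorems, and Section 4 concludes. Longer proofs are in the appendices.

## 2. Upper Bounds for Composed Forward Algorithms

### 2.1 Monomial Semialgebras and Programs

A *computation graph* is a finite dag in which every internal node has two in-arcs and is labeled "$+$" or "$\cdot$". Its *size* is its number of nodes. Values on the sources determine the *forward variable* $\alpha_v$ of every node $v$. Unless stated otherwise, implied constants may depend on the semialgebra.

**Definition 1 (Monomial Semialgebra).** Let $A$ be a commutative unital associative $\mathbb N_0$-semialgebra with a finite basis $U$ containing $1$. The elements of $U$ are called *letters*. We call $A$ *monomial* if the product of any two letters is a non-negative integer multiple of a letter. Dropping the positive multipliers makes $U\cup\{0\}$ a commutative monoid, whose product we write $uv$. We call $A$ *0-cancellative* if $uv=uw\ne0$ implies $v=w$.

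**Definition 2 (Classes).** A letter $u$ *divides* a letter $v$ if $v=uw$ for some letter $w$. A *class* is an equivalence class of $U$ under mutual divisibility. For a class $H$, let $\mathrm{St}(H)=\{w\in U: wH\subseteq H\}$. Put

$$d=|U|,\qquad \gamma=\sum_H|H|^2,\qquad \zeta=|\{(u,v)\in U^2:uv\neq0\}|.$$

The following facts are classical (Schützenberger, 1957).

**Lemma 1.** Let $H$ be a class and let $v,w$ be letters.

1. If $u\in H$ and $uw\in H$, then $w\in\mathrm{St}(H)$ and $w$ permutes $H$.
2. We have $vw\in\mathrm{St}(H)$ if and only if $v,w\in\mathrm{St}(H)$.
3. The permutations induced by $\mathrm{St}(H)$ form a group $\Gamma_H$. For $u,u'\in H$, exactly one of them maps $u$ to $u'$.

*Proof.* In (1), $uww'=u$ for some $w'$. Every element of $H$ is a multiple of $u$, so $ww'$ fixes $H$ pointwise. Hence $w$ maps $H$ injectively into $H$. Part (2) follows because $u$ divides $uv$, which divides $uvw$. By (1), $\Gamma_H$ is a transitive abelian permutation group, and such a group is regular. ∎

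**Example 1.** The binomial convolution semiring $\mathrm{BC}^n$ has letters $\hat e_0,\dots,\hat e_n$. The product of $\hat e_i$ and $\hat e_j$ is $\binom{i+j}i\hat e_{i+j}$ if $i+j\le n$, and $0$ otherwise. All classes are singletons, so $\gamma=n+1$. The semialgebra of a finite abelian group has one class, so $\gamma=d^2$. These semialgebras and their tensor products are 0-cancellative. The counter on $\{0,\dots,n\}$, $n\ge1$, with product $\min(i+j,n)$ is not.

**Definition 3 (Composed Forward Problem).** Let $G$ be a computation graph with one output node. Give each source $s$ the value

$$x_s\,(Y_{s,1}\otimes\dots\otimes Y_{s,m}),\qquad Y_{s,j}=\sum_{u\in U}y_{s,j,u}\,u,$$

where the $x$'s and $y$'s are indeterminates. The *targets* are the $d^m$ coordinates of the forward variable of the output in $A^{\otimes m}$. They are polynomials over $\mathbb N_0$, so they can be evaluated in any commutative semiring.

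**Definition 4 (Programs).** A *program* is a computation graph whose sources carry indeterminates or constants from $\mathbb N_0$, with one designated output for each target. It is *exact* if each output equals its target as a polynomial. It is *idempotent* if each output has the same set of monomials as its target. Let $C_A(m,N)$ be the least size of an exact program, maximized over graphs $G$ of size at most $N$. Define $C^\vee_A(m,N)$ likewise for idempotent programs.

Exact programs are correct over every commutative semiring, and idempotent programs are correct whenever $1+1=1$. Framework 1 gives $C_A^\vee\le C_A=O(\zeta^mN)$.

All our lower bounds hold for idempotent programs. They therefore also hold when non-negative real constants are allowed. For multilinear targets, they hold even for programs that need only be correct over max-plus on real inputs (cf. Jerrum and Snir, 1982). Indeed, max-plus polynomials that agree as functions have the same Newton polytope, and the only lattice points of a 0/1 polytope are its vertices. The hard targets are multilinear in Theorem 1, and also in Theorems 2 and 3 when $n=1$.

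### 2.2 Backward Variables and Conversion to Trellises

Multiplication in $A^{\otimes m}$ is cheap when one operand has few nonzero coordinates. The goal of this subsection is to rearrange a graph so that every multiplication is of this kind. Since we want exact programs, no derivation may be produced twice.

**Definition 5 (Graded Graph and Cut Node).** A computation graph is *graded* if each node has a degree in $\mathbb N_0$ such that:

- sources have degree at most $1$;
- a sum node has the same degree as both its operands;
- the degree of a product node is the sum of those of its operands.

A *cut node at level $\theta$* is a product node $c$ of degree greater than $\theta$ whose operands $c',c''$ have degree at most $\theta$.

Give an arc into a sum node the weight $1$. Give an arc into a product node the forward variable of the other operand as its weight. For a fixed node $r$, the *backward variable* $\beta_v$ is the sum, over paths from $v$ to $r$, of the product of the weights.

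**Lemma 2.** Let $r$ have degree $D\ge2$ in a graded graph, and let $D/2\le\theta<D$. Then $\alpha_r=\sum_c\beta_c\,\alpha_{c'}\alpha_{c''}$, where $c$ ranges over the cut nodes at level $\theta$.

*Proof.* Let $W$ be the set of nodes of degree greater than $\theta$ from which $r$ is reachable. It contains no source. A sum node in $W$ has both in-arcs from $W$. A product node in $W$ has at most one, since $D\le2\theta$, and it has none exactly when it is a cut node. So every other node of $W$ is the weighted sum of its predecessors in $W$. Unfolding these equations from $r$ gives the claim. ∎

A *trellis* is a dag with a start node, an end node, and labeled arcs. Its value is the sum, over paths from start to end, of the product of the labels.

**Lemma 3.** Let $r$ have degree $D\ge2$ in a graded graph of size $\nu$. Then $\alpha_r$ is the value of a trellis with at most $25\nu$ arcs. Its labels are forward variables of nodes of degree at most $\max(1,D/3)$ in a graded graph of size at most $6\nu$. The only new source of that graph is the constant $1$.

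The backward pass is what yields $D/3$ in place of $D/2$. Iterating Lemma 3 gives our first upper bound.

**Lemma 4.** If $A$ is 0-cancellative, then for every integer $h$ with $1\le h\le\log_3m$,

$$C_A(m,N)\le\gamma^m\exp\!\left(3dmh/3^h\right)\left(Nm^{O(1)}\right)^{h+1}.$$

### 2.3 Arbitrary Monomial Semialgebras over Idempotent Semirings

Without 0-cancellativity, whether a letter changes the class of a running product depends on the letters multiplied before it. No fixed grading records this. An idempotent program can instead try every way of cutting a derivation into a bounded number of pieces, in every order. In one of these ways, each piece changes the class in only a few tensor positions. In all other positions it acts through the groups $\Gamma_H$.

**Lemma 5.** For every monomial $A$ and every $\varepsilon>0$, there is an $a$ such that $C^\vee_A(m,N)=O_\varepsilon\big((\gamma+\varepsilon)^mN^a\big)$.

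## 3. Lower Bounds for Composed Forward Algorithms

### 3.1 Tree Computation Graphs and Their Cut Nodes

The goal of this subsection is to construct graphs that cannot be split into parts of prescribed sizes without remembering many states.

**Definition 6 (Tree Computation Graph).** Take the complete ternary tree with $L\ge3$ leaves, and let $q=2^k$ with $k\ge1$. Each vertex $v$ has a *state* $\sigma_v\in\{0,1\}^k$. There are two kinds of *factors*:

- for each child $w$ of a vertex $v$ and each $i\le k$, a factor $(w,i)$ whose scope is $\sigma_{v,1},\dots,\sigma_{v,i},\sigma_{w,i},\dots,\sigma_{w,k}$;
- for each leaf $w$, a *leaf factor* whose scope is $\sigma_w$.

The graph $G_{L,q}$ has a source for each factor and each assignment to its scope. It computes $\sum_\sigma\prod_fx_{f(\sigma)}$, where $f(\sigma)$ is the source of the factor $f$ selected by $\sigma$.

Size $O(Lkq)$ suffices. To pass a message from $w$ to its parent, multiply by the factor $(w,i)$ and sum out $\sigma_{w,i}$, for $i=1,\dots,k$ in turn.

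In the lower bounds we substitute $Y_{s,j}=1$ at all sources except those of leaf factors. This does not enlarge a program. Each target monomial then consists of $\prod_fx_{f(\sigma)}$ for a single $\sigma$, together with *feature variables* (the indeterminates other than the $x$'s) of the leaf sources selected by $\sigma$.

Fix an idempotent program, and remove the nodes that compute $0$ or reach no output. Call a set of indeterminates a *block* if all target monomials have the same degree in it. Nothing cancels, so for each node $v$ some monomial multiplies all monomials of $\alpha_v$ into monomials of one target. Hence $\alpha_v$ is homogeneous in every block. The $x$'s of the leaf factors form a block of degree $L$, and degree in this block makes the program a graded graph.

**Definition 7 (Covering).** Fix $\theta$ with $L/2\le\theta<L$. A cut node $c$ *covers* the monomials $\mu_0\mu_1\mu_2$, where $\mu_1$ is a monomial of $\alpha_{c'}$, $\mu_2$ is one of $\alpha_{c''}$, and $\mu_0$ is one of $\beta_c$ for some output.

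By Lemma 2, every target monomial is covered, and we have the following *exchange property*: replacing $\mu_1$ or $\mu_2$, or both, by other monomials of the same operands gives a monomial of the same target.

The degree of $\mu_\kappa$ in each block depends only on $c$. So each factor has a *color* $\kappa\in\{0,1,2\}$, namely the part $\mu_\kappa$ that holds its variable. A leaf has the color of its leaf factor. Let $p_\kappa$ be the fraction of leaves of color $\kappa$. A leaf is *mixed* if, in some covered $\mu_0\mu_1\mu_2$, one of its feature variables occurs in a part other than its color.

Call a number *$b$-sparse* if it is an integer plus at most $b$ terms $a3^{-j}$, with integers $|a|\le3$ and $j\ge1$.

**Lemma 6.** A $b$-sparse number has distance at least $3^{-b}/2$ from $\mathbb Z+\frac12$.

**Lemma 7.** Each cut node has an integer $b\ge1$, called its *width*, with the following properties.

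1. The monomials it covers use at most a fraction $q^{-b}$ of the assignments $\sigma$.
2. At most $b$ leaves are mixed.
3. The numbers $p_0,p_1,p_2$ are $b$-sparse.

A wide cut node thus covers few assignments. A narrow one has two substantial operands, and we will see that it covers few arrangements of the features.

### 3.2 The Optimal Base

The *optimal base* of a function $C(m,N)$ is the infimum of the $c>0$ such that $C(m,N)=O(c^mN^a)$ for some $a$.

**Theorem 1 (Optimal Base).** For every monomial semialgebra $A$, the optimal base of $C_A^\vee$ is $\gamma=\sum_H|H|^2$. If $A$ is 0-cancellative, the optimal base of $C_A$ is also $\gamma$.

Hence the optimal base of $C_A^\vee$ equals the dimension exactly when all classes are singletons, that is, when the monoid has no nontrivial subgroup. For a group, Framework 1 already has the optimal base.

### 3.3 Cross Moments

Let $G$ compute the polynomial $\sum_{\boldsymbol i}c_{\boldsymbol i}\prod_sx_s^{i_s}$, and let $n\ge1$. The *cross moment* of $m$ additive features is

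$$\sum_{\boldsymbol i}c_{\boldsymbol i}\prod_sx_s^{i_s}\prod_{j=1}^m\Big(\sum_si_s\psi_{s,j}\Big)^n .$$

It is the coordinate $(\hat e_n,\dots,\hat e_n)$ of the composed forward problem for $\mathrm{BC}^n$ under $y_{s,j,\hat e_i}=\psi_{s,j}^i$ (Azuma et al., 2017, Example 7 and Corollary 1). Let $K_n(m,N)$ be the worst-case size of an exact program for this single target. The results below hold equally for idempotent programs. Put

$$\lambda(\rho)=\log_3(\rho\ln\rho).$$

**Theorem 2 (Cost of Cross Moments).** Fix $n$. For all large $N$ and all $m$ with $3\ln N\le m\le\exp\big((\ln N)^{1/3}\big)$,

$$K_n(m,N)=(n+1)^m\,N^{\lambda(m/\ln N)+O(1)},$$

where the error term is bounded in absolute value by a constant depending only on $n$.

**Corollary 1.** Let $0<\varepsilon\le1/3$. The infimum of the exponents $a$ with $K_n(m,N)=O\big((n+1+\varepsilon)^mN^a\big)$ is $\lambda(1/\varepsilon)+O(1)$. In particular, $K_n(m,N)$ is not bounded by $(n+1)^m\,\mathrm{poly}(N,m)$.

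*Proof.* Some integer $h=\lambda(1/\varepsilon)+O(1)$ satisfies $\exp(3dh/3^h)\le1+\varepsilon/(2d)$, where $d=n+1$. Use Lemma 4 for $m\ge3^h$ and Framework 1 for smaller $m$. Conversely, apply Theorem 2 with $m=\lceil\varepsilon^{-1}\ln N\rceil$, for which $(n+1+\varepsilon)^m\le eN(n+1)^m$. ∎

At the other end of the range, Framework 1 cannot be improved.

**Theorem 3 (Optimality on Large Graphs).** Let $\zeta=\binom{n+2}2$. If $N\ge9\zeta^{2m}$, then $K_n(m,N)=\Theta(\zeta^mN)$ with absolute constants.

## 4. Conclusion

In this paper, we determined (1) the optimal base for tensor powers of monomial semialgebras, (2) the exponent of the graph size needed to approach that base for cross moments, and (3) a range in which Framework 1 is optimal up to a constant. With polynomial slack in the graph size, the only excess over the dimension comes from the groups inside the semialgebra.

One case remains open. For exact programs and semialgebras that are not 0-cancellative, we have only shown that the optimal base lies between $\gamma$ and $\zeta$. The smallest instance is the counter saturating at $1$, which sums the weights of the derivations in which each of $m$ features occurs at least once.

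## Appendix A. Proof of Lemma 3

Apply Lemma 2 with $\theta=D/2$, and let $W$ be as in its proof. Extend the graph by nodes that compute $\beta_v$ for $v\in W$ by backward recursion from $\beta_r=1$. This takes one constant source, and at most one product and one sum per arc. The extended graph $G'$ has size at most $6\nu$. It is graded, with $\beta_v$ of degree $D-\deg v$.

For a cut node $c\in W$, the three factors $\beta_c,\alpha_{c'},\alpha_{c''}$ are now forward variables of $G'$. Their degrees are at most $D/2$ and sum to $D$. Name their nodes $u_c,w_c,z_c$ so that $\deg z_c\le D/3$.

Build a labeled dag $T$ on a new node $o$ and the nodes of $G'$ of degree at most $D/2$, as follows.

- A source $v$ receives an arc from $o$ labeled $\alpha_v$.
- A sum node receives an arc labeled $1$ from each operand.
- A product node receives one arc, from an operand of larger degree. Its label is the forward variable of the other operand, whose degree is at most $D/4$.

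By induction, the paths from $o$ to $v$ sum to $\alpha_v$.

Take $T$ and a copy of it with all arcs reversed. For each cut node $c\in W$, add an arc labeled $\alpha_{z_c}$ from $u_c$ in $T$ to $w_c$ in the copy. The paths from $o$ to its copy sum to $\sum_c\alpha_{u_c}\alpha_{z_c}\alpha_{w_c}=\alpha_r$. There are at most $2\cdot12\nu+\nu$ arcs. ∎

## Appendix B. Proof of Lemma 4

Let $g$ be the number of invertible letters, or *units*. If $uw$ lies in the class of $u$, then $uww'=u$ for some $w'$, so $ww'=1$. Hence the classes are the orbits of the units. By 0-cancellativity each has $g$ elements, so $\gamma=gd$. Multiplying by a non-unit leaves the current class for good, so any product of $d$ non-units is $0$.

**Grading.** Replace each source of $G$ by the product of $x_s$ and the $m$ elements $1\otimes\dots\otimes Y_{s,j}\otimes\dots\otimes1$. Split each of these elements into its unit part, of degree $0$, and its non-unit part, of degree $1$. Give $x_s$ degree $0$. Terms of degree above $dm$ vanish, since some position then holds more than $d$ non-units.

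Split every node into its homogeneous components of degrees $0,\dots,dm$, omitting those with no terms. The result is a graded graph over $A^{\otimes m}$ of size $\nu=O(Nm^3)$. The desired output is the sum of at most $dm+1$ of its nodes.

**Conversion.** Treat each of these nodes as a trellis with one arc. In each of $h$ rounds, replace every arc whose label has degree at least $2$ by the trellis of Lemma 3. The final trellis has at most $(25\cdot6^h\nu)^h$ arcs. Each label is a node of degree at most $\tau=dm/3^h$ in a graded graph of size at most $6^h\nu$. Note that $\tau\ge1$.

**Evaluation.** A node of degree at most $\tau$ is supported on the set $E$ of tuples in $U^m$ with at most $\tau$ non-unit entries. We have

$$|E|\le g^m\sum_{i\le\tau}\binom mi d^i\le g^m(edm/\tau)^\tau\le g^m\exp(3dmh/3^h).$$

Multiplying any element of $A^{\otimes m}$ by one supported on $E$ takes $O(d^m|E|)$ scalar nodes. A label is evaluated with at most $6^h\nu$ operations of this cost, because all its predecessors also have degree at most $\tau$. A forward pass over the trellis uses one more multiplication and one addition per arc. Since $6^h\le m^2$ and $d^mg^m=\gamma^m$, the bound follows. ∎

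## Appendix C. Proof of Lemma 5

Only sets of monomials matter, so we calculate with Boolean coefficients. Replace each source by a product of $m+1$ sources as in Appendix B. This gives a graph $G_1$ of size $O(Nm)$.

A *derivation* is a parse tree of $G_1$, with a letter chosen at each leaf that carries some $Y_{s,j}$. It has a monomial and a *value*, which is the positionwise product of its letters. The target indexed by $\boldsymbol a\in U^m$ consists of the monomials of the derivations with value $\boldsymbol a$.

Fix a small $\delta\in(0,1/2)$, and put $\tau=\delta m$ and $\ell=\lceil d/\delta\rceil$. We may assume $\tau\ge1$, since Framework 1 handles bounded $m$.

**Cutting a derivation.** For $\boldsymbol a,\boldsymbol w\in U^m$, let $J(\boldsymbol a,\boldsymbol w)$ be the set of positions $j$ at which $w_j\notin\mathrm{St}(H)$, where $H$ is the class of $a_j$. By Lemma 1,

$$J(\boldsymbol a,\boldsymbol v\boldsymbol w)=J(\boldsymbol a,\boldsymbol v)\cup J(\boldsymbol a,\boldsymbol w).$$

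Take a derivation with value in $U^m$, and start with $\boldsymbol a=(1,\dots,1)$. Call a subtree with value $\boldsymbol w$ *heavy* if $|J(\boldsymbol a,\boldsymbol w)|>\tau$. While a heavy subtree exists, remove a minimal one, leave a hole of value $(1,\dots,1)$, and multiply $\boldsymbol a$ by the removed value. Whatever remains at the end is the last *fragment*.

A leaf is never heavy, so every fragment has $|J(\boldsymbol a,\boldsymbol w)|\le2\tau$ when it is multiplied in. Each removal changes the class of $a_j$ in more than $\tau$ positions, and each position changes class fewer than $d$ times. So there are at most $\ell$ removals.

**The program.** The *type* of a fragment lists the node of $G_1$ at its root and the nodes at its holes. A *skeleton* is an ordered list of at most $\ell+1$ types, fitted together into a tree that is rooted at the output and has no unfilled hole. There are $O_\ell(|G_1|^\ell)$ skeletons.

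Let $F_T\in A^{\otimes m}$ be the sum of monomial times value over the fragments of type $T$. It is computed from the sources of $G_1$ and the constant $1$ by a graph of size $O(3^\ell|G_1|)$. This graph has one copy of each node for each subset of the holes, and a product node distributes its subset between its operands.

For $J\subseteq\{1,\dots,m\}$, let $X\star_JF$ be the product of $X$ and $F$ restricted to the pairs of basis elements $(\boldsymbol a,\boldsymbol w)$ with $J(\boldsymbol a,\boldsymbol w)\subseteq J$. For each skeleton, start with $X=1$ and perform

$$X\leftarrow\sum_{|J|\le2\tau}X\star_JF_T$$

for its types $T$ in order. Add the results over all skeletons. Every term produced comes from a derivation with the correct value. By the cutting argument, every derivation with value in $U^m$ is produced.

**The cost.** Let $\bar A$ have basis $\{(H,\pi):\pi\in\Gamma_H\}$. Define $(H,\pi)(H,\pi')=(H,\pi\pi')$, and let products with different classes be $0$. Let $(H,\pi)$ act on a letter $a$ by giving $\pi(a)$ if $a\in H$, and $0$ otherwise. The multiplication and the action each have $\gamma$ nonzero structure constants. By Lemma 1(2),

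$$\varphi(w)=\sum_{H:\,w\in\mathrm{St}(H)}\big(H,\ \text{the permutation induced by }w\big)$$

defines a homomorphism $A\to\bar A$. Moreover, $\varphi(w)$ sends $a$ to $aw$ if $w$ stabilizes the class of $a$, and to $0$ otherwise.

Hence $X\star_JF_T$ is obtained by applying $\varphi$ to $F_T$ in the positions outside $J$ and letting the result act on $X$. The image of $F_T$ is computed directly, by a forward pass with $A$ in the positions of $J$ and $\bar A$ elsewhere. Each node of this pass, and the final action, costs $O(d^{2|J|}\gamma^m)$. The total size is at most

$$O_\ell\big((Nm)^{\ell+1}\big)\,\gamma^m\sum_{i\le2\delta m}\binom mid^{2i}\le O_\ell\big((Nm)^{\ell+1}\big)\,\gamma^m\left(\frac{ed^2}{2\delta}\right)^{2\delta m}.$$

Taking $\delta$ small proves the lemma. ∎

## Appendix D. Proof of Lemma 6

Write $\|p\|$ for the distance from $p$ to $\mathbb Z+\frac12$. Then $\|3p\|\le3\|p\|$. We use induction on $b$, the case $b=0$ being clear.

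Choose a representation of $p$ with at most $b$ terms that minimizes first the sum of the $|a|$, and then the number of terms. A coefficient $\pm3$ could be carried to the preceding level, so all $|a|$ are $1$ or $2$. Two terms at the same level could be merged if their coefficients summed to at most $3$ in absolute value. Otherwise they could be rewritten using $4=3+1$. So the levels are distinct.

If some term has level $j=1$, then $3p$ is $(b-1)$-sparse, and $\|p\|\ge\|3p\|/3\ge3^{-b}/2$. Otherwise $p$ is within $2\sum_{j\ge2}3^{-j}=1/3$ of an integer, and $\|p\|\ge1/6\ge3^{-b}/2$. ∎

## Appendix E. Proof of Lemma 7

Call a state bit *fixed* if it has the same value in all covered monomials. Let $\mu=\mu_0\mu_1\mu_2$ and $\mu'=\mu'_0\mu'_1\mu'_2$ be covered.

Suppose a bit lies in the scopes of two factors of different colors. One of the colors is some $\kappa\in\{1,2\}$. Replace $\mu_\kappa$ by $\mu'_\kappa$ in $\mu$. The result is a target monomial that takes one of the two factors from $\mu$ and the other from $\mu'$. So the bit is fixed.

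Next suppose that a leaf $w$ is mixed, as witnessed by a feature variable in $\mu_\kappa$. If $\kappa\ne0$, substitute $\mu_\kappa$ into $\mu'$. If $\kappa=0$, substitute $\mu_1'$ and $\mu_2'$ into $\mu$. In both cases, a target monomial contains this feature variable together with the leaf variable of $w$ from $\mu'$. So all bits of $\sigma_w$ are fixed.

Let $B_i$ be the set of vertices whose $i$-th bit is fixed. Choose $i$ minimizing $|B_i|$, and put $b=|B_i|$. At least $kb$ bits are fixed, which gives (1). Every mixed leaf lies in $B_i$, which gives (2).

For (3), fix a color $\kappa$. Let $\chi(w)\in\{0,1\}$ indicate that the factor $(w,i)$ has color $\kappa$. At the root, let $\chi$ copy its value at the first child. Let $\chi^*(w)$ indicate that the leaf $w$ has color $\kappa$. Telescoping along paths from the root gives

$$p_\kappa=\chi(\mathrm{root})+\sum_{v\text{ internal}}3^{-\mathrm{depth}(v)-1}\sum_{w\text{ child of }v}\big(\chi(w)-\chi(v)\big)+\frac1L\sum_{v\text{ leaf}}\big(\chi^*(v)-\chi(v)\big).$$

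All factors that occur in the term of $v$ contain the bit $\sigma_{v,i}$. So this term vanishes unless $v\in B_i$, and $p_\kappa$ is $b$-sparse.

Finally, both operands of a cut node have positive degree. Hence $0<p_1<1$, which forces $b\ge1$. ∎

## Appendix F. Proof of Theorem 1

Lemmas 4 and 5 give the upper bounds. The lower bound is trivial if $\gamma=1$. Otherwise, suppose that $C^\vee_A=O(c^mN^a)$ with $1\le c<\gamma$ and $a\ge0$. Choose constants in the following order:

- an integer $t\ge1$ such that $\delta=3^{-t}/2$ satisfies $c_1:=(1/\gamma+2\delta)^{-1}>c$;
- an integer $b_0$ with $b_0(1-\ln c/\ln c_1)>a+1$;
- a power of three $L>2b_03^{t+b_0}$.

Consider an idempotent program for $G_{L,q}$, and its cut nodes at level $\theta=(1-\delta)L$.

**A random monomial.** Choose $\sigma$ uniformly. Independently for each position $j$, do the following.

1. Pick a class $H$ with probability $|H|^2/\gamma$.
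2. Mark a uniform leaf, and give it a uniform letter of $H$.
3. Give every other leaf an independent uniform element of $\Gamma_H$, represented by a fixed letter of $\mathrm{St}(H)$.

The letters at position $j$ multiply to an element of $H$. So these choices define a target monomial.

A cut node of width $b\ge b_0$ covers this monomial with probability at most $q^{-b_0}$. We show that a cut node of width $b<b_0$ covers it with probability at most $c_1^{-m}$.

**Both operands hold letters.** We have $p_1\le1-\delta<p_1+p_2$. The number $3^tp_1$ is $b$-sparse, and $3^t(1-\delta)\in\mathbb Z+\frac12$. By Lemma 6,

$$p_2>1-\delta-p_1\ge3^{-t-b}/2>b/L.$$

By symmetry, $p_1>b/L$. So colors $1$ and $2$ each have a leaf that is not mixed.

Fix a position $j$. The feature variables of one leaf at this position form a block of degree $1$. So the leaves split into sets $\Lambda_0,\Lambda_1,\Lambda_2$ according to the part that holds this block. We have just shown that $\Lambda_1$ and $\Lambda_2$ are nonempty. Also $|\Lambda_0|\le p_0L+b\le2\delta L$.

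**One position.** Call an outcome at position $j$ *admissible* if it extends to an outcome whose monomial is covered. Take two admissible outcomes whose marks are not in $\Lambda_0$. Let their classes be $H$ and $H'$, and let $u_\kappa$ and $u'_\kappa$ be the products of their letters over $\Lambda_\kappa$. The exchange property preserves the target, so

$$u_0u_1u_2=u_0u_1'u_2=u_0u_1u_2'=u_0u_1'u_2'. \tag{1}$$

The element $u_1'u_2'$ of $H'$ therefore divides an element of $H$. By symmetry, $H=H'$.

Suppose further that both marks lie in $\Lambda_1$. Then $u_1,u_1'\in H$, while $u_0,u_2,u_2'$ permute $H$. Equation (1) and Lemma 1 show that $u_1=u_1'$, and that $u_2$ and $u_2'$ induce the same element of $\Gamma_H$. Given $H$ and a mark in $\Lambda_1$, this pair is uniform on $H\times\Gamma_H$, because $\Lambda_2$ is nonempty. So admissible outcomes with a mark in $\Lambda_1$ have probability at most

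$$\frac{|H|^2}\gamma\cdot\frac{|\Lambda_1|}L\cdot\frac1{|H|^2}.$$

The same argument applies to $\Lambda_2$. Hence position $j$ is admissible with probability at most $1/\gamma+2\delta=1/c_1$. Independence of the positions gives the bound $c_1^{-m}$.

**Conclusion.** Every target monomial is covered, so the program has at least $\min(q^{b_0},c_1^m)$ nodes. Take $m=\lfloor b_0\ln q/\ln c_1\rfloor$, so that the minimum is $c_1^m$. Since $N=O(q\ln q)$, the assumption gives $(c_1/c)^m=O((q\ln q)^a)$. But the choice of $b_0$ gives $(c_1/c)^m=\Omega(q^{a+1})$. This is a contradiction as $q\to\infty$. ∎

## Appendix G. Proof of Theorem 2

Write $\rho=m/\ln N$ and $\lambda=\lambda(\rho)$. Since $\rho\ge3$, we have $1\le\log_3\rho\le\lambda\le2\ln\rho$. The range of $m$ gives $m^{O(\lambda)}=N^{O(1)}$.

**Upper bound.** Compute the powers $\psi_{s,j}^i$ with $O(mN)$ nodes. Apply Lemma 4 with $h=\lceil\lambda\rceil$, which is allowed because $3^h\le3\rho\ln\rho\le m$ for large $N$. Since $mh/3^h=O(\ln N)$, the size is at most $(n+1)^mN^{\lambda+O(1)}$.

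**The hard graph.** Let $L$ be the largest power of three with $L\le m/(8\ln2m)$. Then $L>m/(24\ln2m)\ge m/(48\ln m)$. Take the largest $q$ for which $G_{L,q}$ has size at most $N$, and put

$$\tilde q=q/(2m)^{24n(n+1)}.$$

As $L$ and $\ln N$ are at most $m$, we have $1\le N/m^{O(1)}\le\tilde q\le N$.

Set $\psi_{s,j}=0$ except at leaf sources. A target monomial is then given by $\sigma$ and, for each $j$, a multiset of $n$ leaves. Consider the cut nodes of an idempotent program at level $L/2$.

**A random monomial.** Choose $\sigma$ uniformly. Independently for each $j$, draw a probability vector on the leaves from the Dirichlet distribution with all parameters $2/L$. Then draw $n$ leaves independently from this vector. Each single draw is uniform.

Call the outcome *good* if every leaf is the first draw of at least $m/(2L)$ positions. By the Chernoff bound, this fails with probability at most $Le^{-m/(8L)}\le1/2$.

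**One cut node.** Fix a cut node of width $b$ that covers the monomial of some good outcome. All three $p_\kappa$ are at most $1/2$. By Lemmas 6 and 7, they are at most $(1-3^{-b})/2$. So the smallest of them, $p_*$, satisfies

$$3^{-b}\le p_*\le1/3.$$

Write $x^{(a)}=x(x+1)\cdots(x+a-1)$. The numbers $(a_0,a_1,a_2)$ of draws of each color at one position have the Dirichlet-multinomial probability

$$\frac1{n+1}\prod_{\kappa=0}^2\frac{(2p_\kappa)^{(a_\kappa)}}{a_\kappa!}. \tag{2}$$

For $0<x\le1$ and $a\ge1$, we have $x^{(a)}/a!\le x$. So (2) is always at most $1/(n+1)$, and it is at most $2p_*/(n+1)$ if $a_*\ge1$.

The feature variables at position $j$ form a block. Let $a_{j,\kappa}$ be the degree of $\mu_\kappa$ in it, and let $J=\{j:a_{j,*}\ge1\}$. In the covered good outcome, every position whose first draw is an unmixed leaf of color $*$ belongs to $J$. Hence

$$|J|\ge(p_*L-b)\,\frac m{2L}. \tag{3}$$

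For the random monomial to be covered, each position $j$ must either draw a mixed leaf or have color counts $(a_{j,0},a_{j,1},a_{j,2})$. The first event has probability at most $nb/L$. Put $\eta=n(n+1)b/L$. The covering probability is then at most

$$q^{-b}(n+1)^{-m}(1+\eta)^{m-|J|}(2p_*+\eta)^{|J|}.$$

Since $(1+\eta)^m\le(2m)^{24n(n+1)b}$, this is at most

$$(n+1)^{-m}\,\tilde q^{-b}\min\big(1,(2p_*+\eta)^{|J|}\big). \tag{4}$$

**Optimizing over the width.** Fix a constant $c_0\ge7$ with $3^{c_0}\ge192n(n+1)$. We claim that (4) is at most $(n+1)^{-m}\tilde q^{-(\lambda-c_0)}$. This is clear if $b\ge\lambda-c_0$, so assume that $x:=\lambda-b>c_0$.

Using $\ln^3m\le\ln N$, we get

$$b3^b\le\lambda3^{\lambda-c_0}\le\frac{2m\ln^2\rho}{3^{c_0}\ln N}\le\frac{2m}{3^{c_0}\ln m}\le\frac L{2n(n+1)}.$$

Hence $\eta\le p_*/2$ and $b/L\le p_*/4$. By (3), $|J|\ge3p_*m/8$.

The function $p\mapsto p\ln(2/(5p))$ is concave. It is at least $b3^{-b}\ln(6/5)$ at both endpoints of $[3^{-b},1/3]$, and so on the whole interval. Therefore

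$$(2p_*+\eta)^{|J|}\le(5p_*/2)^{3p_*m/8}\le\exp(-mb3^{-b}/15).$$

Finally, $\ln\rho\le\lambda\ln3\le b(1+x)\ln3$, so for $x\ge7$,

$$mb3^{-b}=\frac{b3^x\ln N}{\ln\rho}\ge\frac{3^x\ln N}{(1+x)\ln3}\ge15x\ln N.$$

Thus the minimum in (4) is at most $N^{-x}\le\tilde q^{-x}$, which proves the claim.

The good outcomes have probability at least $1/2$, and all their monomials are covered. So the program has at least

$$\tfrac12(n+1)^m\tilde q^{\,\lambda-c_0}\ge(n+1)^mN^{\lambda-O(1)}$$

nodes. ∎

## Appendix H. Proof of Theorem 3

Framework 1 uses $O(\zeta^m)$ scalar nodes per node of $G$, which gives the upper bound.

For the lower bound, let $R=\lfloor\sqrt N/3\rfloor\ge\zeta^m$. A graph of size at most $9R^2$ computes

$$\sum_{\substack{i_1,i_2,i_3\in\mathbb Z_R\\ i_1+i_2+i_3=0}}\ \prod_{w=1}^3\ \sum_{r=1}^Rx_{w,i_w,r}.$$

Regard $w=1,2,3$ as leaves with states $(i_w,r_w)$. The definitions of covering and of mixed leaves apply with $L=3$ and $\theta=3/2$, and so does the exchange property.

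Choose a uniform monomial of the cross moment. It consists of uniform indices and, for each $j$, one of the $\zeta$ triples of exponents that sum to $n$.

At a cut node, each of the three parts holds one $x$-variable. Exchanging one operand leaves two of the indices $i_w$ unchanged, so it cannot change the third. Hence $(i_1,i_2,i_3)$ is the same in all covered monomials. There are two cases.

- If some leaf $w$ is mixed, then $r_w$ is also fixed, by the argument in Appendix E. The covering probability is at most $R^{-3}$.
- If no leaf is mixed, the block degrees of the three parts determine every triple of exponents. The covering probability is at most $R^{-2}\zeta^{-m}$.

Since $R\ge\zeta^m$, the program has at least $R^2\zeta^m\ge\zeta^mN/36$ nodes. ∎
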